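\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\see}[1]{\noindent\textit{Proof}: In Supplementary Appendix #1.}
\newcommand{\refitem}{\par\noindent\hangindent=1em\hangafter=1}
\parskip=\medskipamount

\begin{document}

\begin{center}
{\large\bf Dimension-Free Analyticity of Regression Games,\\ with Applications to Valuation from Small Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:}
A regressor is often valued by averaging its marginal contribution over models of all sizes. The large models cannot be fitted when regressors outnumber observations. We prove that the small models already determine the answer. If the covariance matrix of the standardized regressors has its smallest eigenvalue bounded below, then the expected explained variance, as a function of the inclusion probabilities, stays bounded on a fixed complex domain. Neither the domain nor the bound depends on the number of regressors or on the largest eigenvalue. This property fails for grouped regressors. It yields universal weights that recover the Shapley, Banzhaf, and dichotomous values from truncated random orderings, and it gives polynomial rates of estimation without sparsity. It also implies that all learning curves of kernel ridge regression with a bounded kernel and a fixed penalty can be extrapolated stably.

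\noindent\texttt{Keywords}: variable selection; Shapley value; multilinear extension; analytic continuation; learning curve

\noindent\texttt{JEL Codes}: C13, C52, C55, C71

\section{Introduction}

Suppose that an analyst has $n$ candidate regressors and only $n/10$ observations. She would like to know how much each candidate contributes to the explained variance. The Shapley value (1953) answers by letting the candidates enter in a random order and averaging what each adds on entry. Her data, however, are exhausted after the first tenth of the ordering. What happens in the other nine tenths could be quite different, since a variable can become redundant, or useful, only in the company of many others.

Hu (2020) places the Shapley value in a family of dichotomous values, each defined by a prior on the model, and computes all of them by weighting the positions in a random ordering. He closes by proposing truncated orderings for the case of more covariates than observations, and he leaves open how the weights should be changed. The underlying question is whether the performance of small models determines that of large ones. For a general coalitional game it does not. We show that it does for regression.

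Our approach is through Hu's binomial value, in which each candidate is included with probability $\eta$. This value is a polynomial in $\eta$ of degree up to $n-1$, and a bounded polynomial of such a high degree can be nearly zero on one interval and large on the next. We rule this out by bounding the value for \textit{complex} $\eta$, uniformly in $n$. When the covariance matrix has a bounded condition number, a bound of this kind comes from approximating its inverse by a polynomial. That argument breaks down for economic data with common factors and clusters of close substitutes, where the largest eigenvalue can be of order $n$. We place no restriction on the number or the size of the large eigenvalues.

The paper makes three contributions. First, we prove that the aggregate marginal gain of order $k$ grows at most exponentially in $k$ (Theorem \ref{thm:main}), which gives the complex bound (Theorem \ref{thm:analytic}). Secondly, we find the limits of this law. Its growth rate is optimal up to a constant, and the law is false when each player is a group of regressors (Theorem \ref{thm:limits}). Lastly, we use it to construct the weights for truncated orderings (Theorem \ref{thm:truncate}), to value and select variables when they outnumber the observations (Theorem \ref{thm:estimate}), and to extrapolate learning curves (Theorem \ref{thm:learning}).

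The Shapley decomposition of $R^2$ goes back to Lindeman et al. (1980). Its computation (Bell et al., 2023) and inference (Fryer et al., 2020) use models of every size. Ghorbani and Zou (2019) truncate orderings of observations once further contributions appear negligible, and Loh and Vansteelandt (2021) extrapolate heuristically in the number of controls. Kong and Valiant (2018) estimate the total explained variance from even fewer observations than we use, but they require an upper bound on the spectrum and do not value individual variables. Explicit formulas for subsampled ridge regression are available in random-matrix limits (Du et al., 2023), and Mourtada and Rosasco (2022) bound its risk for bounded covariates by exchangeability. The closest mathematical precedent lies in the theory of random media. Duerinckx and Gloria (2016) prove that effective conductivity is analytic in the density of inclusions when the inclusions have bounded overlap. For Poisson inclusions, whose overlap is unbounded, they obtain only Gevrey regularity (Duerinckx and Gloria, 2022), which does not permit extrapolation. Their model differs from ours, but a bound on the overlap plays the role of a bound on the largest eigenvalue. To our knowledge, no dimension-free analyticity result was available for regression without such a bound.

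Our proof borrows two tools: the color coding of Alon et al. (1995) and a barrier function of the type introduced by Batson et al. (2012). The step from analyticity to extrapolation is classical interpolation. Extrapolating a sampling curve with signed weights is an idea of Good and Toulmin (1956).

Section 2 states the main theorems. Section 3 relates them to diminishing marginality and shows where they stop. Section 4 gives the applications, and Section 5 concludes. All proofs are collected in the Supplementary Appendix.

\section{Marginal Gains of All Orders}

Let $N=\{1,\dots,n\}$ index the candidates $X_1,\dots,X_n$. We write $T\cup i$ and $T\setminus i$ for adding and removing one element. A prime denotes transposition, and $\preceq$ is the positive semidefinite order. The norm $\|\cdot\|$ is the Euclidean or the operator norm, and $\|\cdot\|_1$ is the sum of absolute values.

\subsection{\textit{Regression Games}}

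Let $\Sigma$ be the covariance matrix of the candidates, and let $u$ be the vector of their covariances with a response $Y$. The variance explained by the model $T\subseteq N$ is
\begin{equation}\label{eq:game}
v(T)=u_T'\Sigma_{TT}^{-1}u_T,\qquad v(\emptyset)=0 .
\end{equation}
For $0<\lambda\le1$, let $\mathscr G(\lambda)$ be the class of all games (\ref{eq:game}), with any $n$ and any $u\in\mathbb R^n$, such that
\begin{equation}\label{eq:class}
\Sigma_{ii}\le 1\ \text{ for all } i,\qquad \Sigma\succeq\lambda I .
\end{equation}
The first condition is a normalization. The second holds, for example, if each regressor has an idiosyncratic part of variance $\lambda$, whatever the dependence among the remaining parts. The games in $\mathscr G(\lambda)$ are monotone, and their subgames are again in $\mathscr G(\lambda)$.

Other payoffs reduce to this class. For any standardized design, even a singular one, the ridge payoff $u_T'(\Sigma_{TT}+\zeta I)^{-1}u_T$ belongs to $\mathscr G(\zeta/(1+\zeta))$. Next, suppose that $\operatorname{Var}Y=1>v(N)$. For $0\le s\le1$, the game $v/(1-sv)$ has the form (\ref{eq:game}) with the matrix $\Sigma-suu'\succeq(1-v(N))\Sigma$. Its integral over $s$ is the likelihood-ratio payoff $-\log(1-v)$. Hence Theorems \ref{thm:main}, \ref{thm:analytic}, and \ref{thm:truncate} also hold for that payoff, with $\lambda(1-v(N))$ in place of $\lambda$.

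\subsection{\textit{The Binomial Value and Its Mixtures}}

Let the random model $\mathbf S$ contain each $i$ independently with probability $\eta_i$. Its expected performance is Owen's (1972) multilinear extension,
$$
f(\eta_1,\dots,\eta_n)=\sum_{T\subseteq N}v(T)\prod_{i\in T}\eta_i\prod_{i\notin T}(1-\eta_i).
$$
When all the probabilities equal $\eta$, Hu's binomial value is
$$
\psi_i(\eta)=\E\,[v(\mathbf S\cup i)-v(\mathbf S\setminus i)]=\frac{\partial f}{\partial\eta_i}(\eta,\dots,\eta).
$$
Both are polynomials, so they are defined at complex arguments. For a nonnegative measure $\nu$ on $[0,1]$ of mass at most one, define the vector
\begin{equation}\label{eq:mixture}
\psi^\nu=\int_0^1\psi(\eta)\,d\nu(\eta).
\end{equation}
Lebesgue measure gives the Shapley value, and the point mass at $1/2$ gives the Banzhaf value. The densities $\eta$, $1-\eta$, and $4\eta(1-\eta)$ give Hu's gain component, loss component, and unbiased Shapley value. The point mass at $1$ gives $v(N)-v(N\setminus i)$.

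\subsection{\textit{The Main Theorems}}

For $U\subseteq N$, the iterated effect of removing the members of $U$ from the full model is
$$
\Delta(U)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\,v(N\setminus V).
$$
Up to sign, $\Delta(\{i\})$ is the marginal gain of $i$, and $\Delta(\{i,j\})$ is the change in that gain when $j$ leaves. We call $\Delta(U)$ a marginal gain of order $|U|$. By M\"obius inversion,
\begin{equation}\label{eq:taylor}
f(\eta_1,\dots,\eta_n)=\sum_{U\subseteq N}\Delta(U)\prod_{i\in U}(1-\eta_i).
\end{equation}
There are $\binom nk$ gains of order $k$, yet their aggregate has a bound free of $n$. Throughout, $C_0=40{,}000$.

\begin{theorem}\label{thm:main}
Let $v\in\mathscr G(\lambda)$ and $k\ge1$. For all complex $c_1,\dots,c_n$ of modulus at most one,
$$
\Bigl|\sum_{|U|=k}\Delta(U)\prod_{i\in U}c_i\Bigr|\ \le\ \Bigl(\frac{C_0}{\lambda}\Bigr)^k v(N).
$$
\end{theorem}

\see{SA-1 and SA-2}

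The proof writes the sum as a sum over paths of at most $2k$ steps, along which variables enter and leave a set of removed variables. Most steps cost a constant factor. A step can cost as much as a multiple of $\sqrt k$ when a whole cluster of substitutes has been removed, and multiplying these worst cases would give a useless bound of order $k^k$. But once a member of such a cluster has been restored for good, it stands in for the others. A barrier function measures this effect and shows that, on every path, the expensive steps are few.

For $\delta>0$, define a sector with a rounded end,
$$
\mathscr D_\delta=\{rq:\ 0\le r\le1,\ q\in\mathbb C,\ |1-q|\le\delta\}.
$$
Its interior contains the interval $(0,1]$.

\begin{theorem}\label{thm:analytic}
Let $v\in\mathscr G(\lambda)$ and $\delta=\lambda/(2C_0)$. Then $|f|\le2v(N)$ on $(\mathscr D_\delta)^n$, and
$$
|\eta|\,\|\psi(\eta)\|_1\le 5v(N)/\delta\qquad\text{for all }\eta\in\mathscr D_{\delta/2}.
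$$
\end{theorem}

\see{SA-3}

\section{Diminishing Marginality and Its Limits}

\subsection{\textit{A Law for the Average Marginal Gain}}

Let $\bar v(t)$ be the average of $v(T)$ over the models of size $t$, and let $\nabla$ be the backward difference in $t$. The average marginal gain at size $t$ is $\omega_t=\nabla\bar v(t)$. Hu (2020) analyzes endowment bias under the hypothesis that $\omega_t$ decreases. That hypothesis can fail, as the convex example in Theorem \ref{thm:limits}(a) shows. The following law always holds.

\begin{corollary}\label{cor:diminish}
If $v\in\mathscr G(\lambda)$ and $1\le k\le t\le n$, then
$$
|\nabla^{k-1}\omega_t|\le\Bigl(\frac{C_0}{\lambda}\Bigr)^k\binom tk^{-1}\bar v(t).
$$
\end{corollary}

\see{SA-3}

Thus every difference of the average gain decays at least as fast as the corresponding difference of $1/t$, up to a geometric factor in the order.

\subsection{\textit{Two Counterexamples}}

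In a \textit{grouped} game, each player owns several regressors, such as the dummies of a categorical variable. The payoff $v(T)$ is the variance explained by all the regressors that $T$ owns.

\begin{theorem}\label{thm:limits}
(a) For $0<\lambda<1$ and each $n$, there is $v\in\mathscr G(\lambda)$ with $v(N)=1$ and with $v(T)\le\lambda$ whenever $|T|\le n/2$. These games satisfy, for each fixed $k\ge1$,
$$
\lim_{n\to\infty}\Bigl|\sum_{|U|=k}\Delta(U)\Bigr|=\frac{(1-\lambda)^{k-1}}{\lambda^k}.
$$
(b) Along a sequence $n\to\infty$, there are grouped games $v^+$ and $v^-$ with values in $[0,1]$ and with the following properties. Each group has the identity covariance matrix, and the full covariance matrix is at least $\frac12I$. The two games agree on every proper subset of $N$, but $v^-(N)-v^+(N)=e^{-o(n)}$. Consequently, Theorems \ref{thm:main}, \ref{thm:analytic}, and \ref{thm:truncate} fail for grouped games, whatever the constants.
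\end{theorem}

\see{SA-4}

By (a), the order $1/\lambda$ in Theorem \ref{thm:main} cannot be improved, and no stable extrapolation is possible without a lower bound on the eigenvalues. By (b), Theorem \ref{thm:main} cannot follow from operator-norm bounds on the players alone. Lemma \ref{lm:barrier} in the appendix is where we need each player to be a single regressor.

\section{Estimation}

\subsection{\textit{Truncated Random Orderings}}

Let $\tau$ be a uniformly random ordering of $N$. Let $\Xi_i^\tau$ be the set of predecessors of $i$, and let $\phi_i^\tau=v(\Xi_i^\tau\cup i)-v(\Xi_i^\tau)$. The next theorem recovers any of the values (\ref{eq:mixture}) from the first $\ell$ positions, where $\ell/n$ is any fixed positive fraction.

\begin{theorem}\label{thm:truncate}
Given $\lambda$ and $K\ge1$, there are positive constants $a,c,C$ with the following property. Let $n/K\le\ell\le n$ and $e^{-c\ell}\le\varepsilon\le1$, and let $\nu$ be as in (\ref{eq:mixture}). There are real weights $g_0,\dots,g_{n-1}$, with $g_t=0$ for $t\ge\ell$ and $\|g\|_1\le23\,\varepsilon^{-a}$, such that every $n$-player game $v\in\mathscr G(\lambda)$ satisfies
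$$
\sum_{i\in N}\Bigl|\psi_i^\nu-\E\bigl[n\,g_{|\Xi_i^\tau|}\,\phi_i^\tau\bigr]\Bigr|\le C\varepsilon\,v(N).
$$
\end{theorem}

\see{SA-5 and SA-6}

The weights are explicit and may be negative. They do not depend on $\Sigma$ or $u$, and the error is summed over all the variables. At the smallest allowed $\varepsilon$, the theorem says that the small models determine the value up to an error exponentially small in $n$. The polynomial bound on $\|g\|_1$ makes this determination stable under noise.

One can also work from the other end of the ordering. The truncated Taylor series method of Barvinok (2016) then gives a deterministic approximation.

\begin{corollary}\label{cor:few}
Fix $\lambda$ and $\eta\in(0,1]$. For $v\in\mathscr G(\lambda)$ and $0<\varepsilon\le1/2$, the vector $\psi(\eta)$ can be computed within $\varepsilon v(N)$ in $\|\cdot\|_1$ from the models that omit at most $O(\log(1/\varepsilon))$ variables. In particular, the Banzhaf value can be computed to this accuracy from $n^{O(\log(1/\varepsilon))}$ regressions.
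\end{corollary}

\see{SA-6}

\subsection{\textit{More Candidates than Observations}}

Suppose that we have $m$ independent observations of a centered Gaussian vector $(Y,X)$, with $\operatorname{Var}Y=1$ and with $\Sigma$ unknown but satisfying (\ref{eq:class}). Assume $m\le n\le Km$. Let $s^2(T)$ be the residual sum of squares of the model $T$, divided by $m-|T|$. We take the weights of Theorem \ref{thm:truncate} with $\ell=\lfloor m/2\rfloor$, draw $M=n^2m$ orderings independently, and compute
\begin{equation}\label{eq:estimator}
\hat\psi_i^\nu=\frac nM\sum_{\tau:\ |\Xi_i^\tau|<\ell}g_{|\Xi_i^\tau|}\bigl[s^2(\Xi_i^\tau)-s^2(\Xi_i^\tau\cup i)\bigr].
\end{equation}
This uses only least-squares fits with at most $m/2$ regressors. Let $\beta=\Sigma^{-1}u$ be the coefficients of the full population regression.

\begin{theorem}\label{thm:estimate}
There are $\alpha,C>0$, depending only on $\lambda$ and $K$, such that the choice $\varepsilon=m^{-\alpha}$ gives
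$$
\max_{i\in N}|\hat\psi_i^\nu-\psi_i^\nu|\le Cm^{-\alpha}
$$
with probability at least $1-1/m$, for all $m\ge C$. When $\nu$ is the point mass at $1$, on the same event the set $\{i:\hat\psi_i^\nu>Cm^{-\alpha}\}$ contains no variable with $\beta_i=0$ and contains every variable with $\lambda\beta_i^2>2Cm^{-\alpha}$.
\end{theorem}

\see{SA-7}

No sparsity is assumed for $\beta$, $\Sigma$, or $\Sigma^{-1}$. Any number of weak variables may be present, and together they may carry most of the signal.

\subsection{\textit{Observations as Players}}

Hu (2020) also suggests valuing observations. The average performance by coalition size is then a learning curve. In practice such curves are extrapolated by fitting a parametric shape, although they need not even be monotone (Viering and Loog, 2023).

Let $(x_j,y_j)$ be independent draws from any distribution with $\E y^2\le1$. Let $\mathcal K$ be a positive semidefinite kernel with $\mathcal K(x,x)\le1$, and fix $\zeta>0$. Kernel ridge regression minimizes $\sum_{j\le t}(y_j-F(x_j))^2+\zeta\|F\|_{\mathcal K}^2$ over $F$. Let $\rho(t)$ be its expected squared error on a new draw, and let
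$$
\Lambda(r)=\sum_{t\ge0}e^{-r}\frac{r^t}{t!}\,\rho(t)
$$
be the same error when the sample size is Poisson with mean $r$.

\begin{theorem}\label{thm:learning}
Let $\lambda=\zeta/(1+\zeta)$ and $\delta=\lambda/(2C_0)$. For $0\le k\le t$,
$$
\binom tk|\nabla^k\rho(t)|\le\frac{3(k+1)^2}{\lambda}\Bigl(\frac{C_0}{\lambda}\Bigr)^{k+1}.
$$
On the sector $|\arg r|\le\delta$, the function $\Lambda$ is bounded by a constant that depends only on $\zeta$. Moreover, for each $K>1$ there are $\alpha,C>0$, depending only on $\zeta$ and $K$, with the following property. If two such curves differ by at most $\varepsilon\le1$ on an interval $[r/2,r]$, then they differ by at most $C\varepsilon^\alpha$ on $[r,Kr]$.
\end{theorem}

\see{SA-8}

The two curves may come from different kernels and different distributions. The theorem assumes neither a correct model nor a rate of eigenvalue decay.

\section{Conclusions}

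For a regression game, a lower bound on the eigenvalues is enough to tie together the marginal contributions at all model sizes, however many regressors there are and however strong their common factors. Truncated orderings, suitably weighted, therefore recover the Shapley value and the dichotomous values built from the binomial prior. The same structure governs learning curves.

Our results establish that extrapolation is possible at a polynomial cost in precision. They do not yet give a practical procedure, and we report no simulations. The constant $C_0$ is crude, and the exponent $a$ that we obtain is $(2K)^{O(1/\lambda)}$, so the guaranteed rates are very slow. Finding the largest domain in Theorem \ref{thm:analytic} would improve them. Our theorems also do not cover the absolute $t$-statistic used in Hu's selection algorithms, or nonlinear models such as logistic regression. Theorem \ref{thm:limits}(b) shows that any extension must limit how much information a single player can bring.

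\section*{References}

\refitem Alon, N., Yuster, R., Zwick, U. (1995). Color-coding. \textit{J. ACM} 42:844-856.
\refitem Barvinok, A. (2016). \textit{Combinatorics and Complexity of Partition Functions}. Cham: Springer.
\refitem Batson, J., Spielman, D.A., Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \textit{SIAM J. Comput.} 41:1704-1721.
\refitem Bell, L., Devanathan, N., Boyd, S. (2023). Efficient Shapley performance attribution for least-squares regression. arXiv:2310.19245.
\refitem Du, J.-H., Patil, P., Kuchibhotla, A.K. (2023). Subsample ridge ensembles: equivalences and generalized cross-validation. arXiv:2304.13016.
\refitem Duerinckx, M., Gloria, A. (2016). Analyticity of homogenized coefficients under Bernoulli perturbations and the Clausius-Mossotti formulas. \textit{Arch. Ration. Mech. Anal.} 220:297-361.
\refitem Duerinckx, M., Gloria, A. (2022). A short proof of Gevrey regularity for homogenized coefficients of the Poisson point process. \textit{C. R. Math.} 360:909-918.
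\refitem Fryer, D., Str\"umke, I., Nguyen, H. (2020). Shapley value confidence intervals for attributing variance explained. arXiv:2001.09593.
\refitem Ghorbani, A., Zou, J. (2019). Data Shapley: equitable valuation of data for machine learning. \textit{Proc. 36th Intl. Conf. on Machine Learning}.
\refitem Good, I.J., Toulmin, G.H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \textit{Biometrika} 43:45-63.
\refitem Hu, X. (2020). A theory of dichotomous valuation with applications to variable selection. \textit{Econometric Reviews}, DOI: 10.1080/07474938.2020.1735750. arXiv:1808.00131.
\refitem Kong, W., Valiant, G. (2018). Estimating learnability in the sublinear data regime. \textit{Advances in Neural Information Processing Systems} 31.
\refitem Lindeman, R.H., Merenda, P.F., Gold, R.Z. (1980). \textit{Introduction to Bivariate and Multivariate Analysis}. Glenview, Illinois: Scott, Foresman.
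\refitem Loh, W.W., Vansteelandt, S. (2021). Sensitivity analysis for unmeasured confounding via effect extrapolation. arXiv:2102.01935.
\refitem Mourtada, J., Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.
\refitem Owen, G. (1972). Multilinear extensions of games. \textit{Management Science} 18:64-79.
\refitem Shapley, L.S. (1953). A value for n-person games. In: \textit{Annals of Mathematics Studies}, Vol. 28. Princeton University Press, pp.307-317.
\refitem Viering, T., Loog, M. (2023). The shape of learning curves: a review. \textit{IEEE Trans. Pattern Anal. Mach. Intell.} 45:7799-7819.

\newpage
\begin{center}{\Large Supplementary Appendix}\end{center}

\subsection*{SA-1. A Barrier Lemma}

Let $\theta\ge2$, and let $w_1,\dots,w_n\in\mathbb R^n$ satisfy $\|w_i\|^2\le\theta$. Put $P_i=w_iw_i'$. Fix $R>0$ and set $\mu=R/(4\theta)$. For $U\subseteq N$ and a symmetric matrix $B\succeq I$, define
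$$
\Phi_R(U,B)=\min_x\Bigl\{\sum_{i\in U}(1-x_i)+\mu\tr\bigl[A_x(RB-A_x)^{-1}\bigr]\Bigr\},\qquad A_x=\sum_{i\in U}x_iP_i .
$$
The minimum is over the $x\in[0,1]^U$ with $A_x\prec RB$. It is attained, because $x=0$ is feasible and the trace tends to infinity as $RB-A_x$ becomes singular. Fix one minimizer $x^*$ for each triple $(U,B,R)$. We call $i\in U$ \textit{safe} for this triple if $x_i^*=1$.

\begin{lemma}\label{lm:barrier}
(i) The safe variables satisfy $\sum_{i\ \mathrm{safe}}P_i\preceq RB$.

\noindent(ii) We have $\Phi_R(\emptyset,B)=0$ and $\Phi_R(U\cup i,B)\le\Phi_R(U,B)+1$. Also, $\Phi_R$ does not increase when $U$ shrinks or $B$ increases.

\noindent(iii) If $i\in U$ is not safe, then $\Phi_R(U,B+P_i)\le\Phi_R(U,B)-R/(5\theta)$.
\end{lemma}

\noindent\textit{Proof}: Part (i) follows from $\sum_{i\ \mathrm{safe}}P_i\preceq A_{x^*}\prec RB$.

For (ii), a new variable can be given $x_i=0$ at a cost of one. Deleting a coordinate of $x$, or increasing $B$, preserves feasibility and increases neither $A_x$ nor $(RB-A_x)^{-1}$. Both matrices are positive semidefinite, so the trace of their product does not increase.

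For (iii), write $Q=(RB-A_{x^*})^{-1}$, $s_1=w_i'Qw_i$, and $s_2=w_i'QA_{x^*}Qw_i$. The derivative of the trace in $x_i$ is $s_1+s_2=w_i'Q(RB)Qw_i$. Since $x_i^*$ can be increased slightly, optimality gives $y:=\mu(s_1+s_2)\ge1$. By the Cauchy-Schwarz inequality and $B\succeq I$,
$$
s_1^2\le w_i'(RB)^{-1}w_i\cdot w_i'Q(RB)Qw_i\le\frac\theta R\cdot\frac{4\theta y}R .
$$
Hence $Rs_1\le2\theta\sqrt y$. It follows that $\mu s_1\le\sqrt y/2\le y/2$, and so $\mu s_2\ge y/2$.

Now keep $x^*$ and replace $B$ by $B+P_i$. By the Sherman-Morrison formula, $Q$ becomes $Q-RQP_iQ/(1+Rs_1)$. The objective falls by
$$
\frac{\mu Rs_2}{1+Rs_1}\ge\frac{Ry}{2(1+2\theta\sqrt y)}\ge\frac R{2(1+2\theta)}\ge\frac R{5\theta}.\qquad\blacksquare
$$

\subsection*{SA-2. Proof of Theorem \ref{thm:main}}

\noindent\fbox{Part I: Resolvent form.}\ Put $\theta=2/\lambda$. Let $W$ be the positive definite square root of $\theta\Sigma-I$. Its columns $w_i$ satisfy $\|w_i\|^2\le\theta$. Let $W_T$ consist of the columns in $T$, and put $A_T=W_TW_T'=\sum_{i\in T}P_i$. With $z=\sqrt\theta\,W^{-1}u$,
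\begin{equation}\label{eq:resolvent}\tag{A.1}
v(T)=z'W_T(I+W_T'W_T)^{-1}W_T'z=\|z\|^2-z'(I+A_T)^{-1}z .
\end{equation}
For $0\le t\le1$, define
$$
G_U(t)=(I+A_N-tA_U)^{-1},\qquad D_U(t)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}G_V(t).
$$
Write $G_U=G_U(1)=(I+A_{N\setminus U})^{-1}$. Then $\Delta(U)=-z'D_U(1)z$ for $U\ne\emptyset$. Since $\Sigma-\frac\lambda2I\succeq\frac12\Sigma$, we have $\|z\|^2=u'(\Sigma-\frac\lambda2I)^{-1}u\le2v(N)$. By (\ref{eq:resolvent}),
\begin{equation}\label{eq:energy}\tag{A.2}
z'G_\emptyset z\le v(N).
\end{equation}

\noindent\fbox{Part II: Paths.}\ Fix a coloring $\chi:N\to\{1,\dots,k\}$. Call a set \textit{colorful} if it has exactly one member of each color.

A \textit{state} is a pair $(U,E)$. Here $U\subseteq N$ has distinct colors, and $E$ is a set of \textit{exhausted} colors disjoint from $\chi(U)$. The colors in neither $E$ nor $\chi(U)$ are \textit{fresh}. The states are joined by directed edges of three types, each labeled by a variable $i$:
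\begin{center}
\begin{tabular}{llll}
Type & Edge & Condition & Weight\\ \hline
entry & $(U,E)\to(U\cup i,\ E)$ & $\chi(i)$ is fresh & $c_i$\\
exit & $(U,E)\to(U\setminus i,\ E\cup\chi(i))$ & $i\in U$ & $1$\\
visit & $(U,E)\to(U,\ E\cup\chi(i))$ & $\chi(i)$ is fresh & $c_i$
\end{tabular}
\end{center}
A \textit{complete path} runs from $(\emptyset,\emptyset)$ to $(\emptyset,\{1,\dots,k\})$. On such a path each color is used by one variable, either in one visit or in one entry and one exit. Its length $L$ is therefore at most $2k$. Denote its labels by $i_1,\dots,i_L$, its successive sets by $U_0,\dots,U_L$, and the product of its weights by $c(\mathrm{path})$. We claim that
\begin{equation}\label{eq:paths}\tag{A.3}
\sum_{U\ \mathrm{colorful}}D_U(t)\prod_{i\in U}c_i=\sum_{\mathrm{complete\ paths}}c(\mathrm{path})\,t^L\,G_{U_0}(t)P_{i_1}G_{U_1}(t)\cdots P_{i_L}G_{U_L}(t).
\end{equation}

For small $t$, the Neumann series expresses $G_V(t)$ as the absolutely convergent sum of $t^pG_\emptyset P_{j_1}G_\emptyset\cdots P_{j_p}G_\emptyset$ over all words $j_1\cdots j_p$ with letters in $V$. By inclusion-exclusion, $D_U(t)$ is the same sum over the words whose set of letters is exactly $U$.

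In such a word, mark the first and the last occurrence of each letter. A letter that occurs once gives a visit. Any other letter gives an entry and an exit. When $U$ is colorful, the marks form a complete path. Conversely, the words with a given path are obtained by inserting, between marks $s$ and $s+1$, an arbitrary word with letters in $U_s$. The sum over these insertions is $G_{U_s}(t)$. This proves (\ref{eq:paths}) for small $t$. Both sides are rational in $t$ with no poles in $[0,1]$, so the identity holds on $[0,1]$.

\noindent\fbox{Part III: Levels.}\ For a set $J$ of colors, put $B_J=I+\sum_{j:\chi(j)\in J}P_j$. If $J$ is disjoint from $\chi(U)$, then
\begin{equation}\label{eq:dominate}\tag{A.4}
B_J\preceq G_U^{-1}.
\end{equation}
Let $R_h=5\theta\,4^h$ for $h=0,1,2,\dots$. We give each edge with label $i$ a \textit{level}.
\begin{itemize}
\item For an exit from $(U,E)$, it is the least $h$ such that $i$ is safe for $(U,B_E,R_h)$.
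\item For an entry into a state with set $U$ and fresh colors $F$, it is the least $h$ such that $i$ is safe for $(U,B_F,R_h)$.
\item For a visit, it is $0$.
\end{itemize}
The level is infinite if no such $h$ exists. It depends only on the edge. We claim that
\begin{equation}\label{eq:levels}\tag{A.5}
\text{the levels along any complete path sum to at most }8k/3 .
\end{equation}

Fix $h$ and follow $\Phi_{R_h}(U,B_E)$ along the path. It starts and ends at zero. By Lemma \ref{lm:barrier}(ii), it rises by at most one at an entry, and it does not rise at a visit or an exit. At the exit of $i$, the matrix $B_E$ increases by at least $P_i$. If this exit has level above $h$, then $i$ is not safe for $R_h$. Parts (ii) and (iii) of the lemma then show that the potential falls by at least $R_h/(5\theta)=4^h$. There are at most $k$ entries, so at most $k4^{-h}$ exits have level above $h$. Summing over $h\ge0$, the levels of the exits total at most $4k/3$.

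Next, follow $\Phi_{R_h}(U,B_F)$ along the path backward. A reversed exit adds a variable to $U$ and leaves $F$ unchanged. A reversed visit enlarges $F$. A reversed entry removes $i$ from $U$ and adds $\chi(i)$ to $F$. The same argument bounds the total level of the entries by $4k/3$. This proves (\ref{eq:levels}).

\noindent\fbox{Part IV: One step.}\ Let $\mathcal H$ be the direct sum of one copy of $\mathbb C^n$ for each state. For a state $\sigma=(U,E)$, write $G_\sigma=G_U$. Let $\mathcal E$ be the set of all edges of one type and one finite level $h$. Define an operator $\mathcal T_{\mathcal E}$ on $\mathcal H$ whose $(\sigma,\tilde\sigma)$ block is
$$
\sum_{e\in\mathcal E:\ \sigma\to\tilde\sigma}\mathrm{weight}(e)\,G_\sigma^{1/2}P_{i(e)}G_{\tilde\sigma}^{1/2},
$$
where $i(e)$ is the label of $e$.

This operator factors as $\mathcal L\,\mathcal C\,\mathcal M'$, where $\mathcal C$ is the diagonal matrix of the edge weights. Column $e$ of $\mathcal L$ is the vector $G_\sigma^{1/2}w_{i(e)}$, placed in the block of the tail $\sigma$ of $e$. The matrix $\mathcal M$ is defined in the same way from the heads. Thus $\mathcal L\mathcal L'$ and $\mathcal M\mathcal M'$ are block diagonal, with blocks
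\begin{equation}\label{eq:block}\tag{A.6}
G_\sigma^{1/2}\Bigl(\sum_eP_{i(e)}\Bigr)G_\sigma^{1/2}.
\end{equation}
The sum runs over the edges of $\mathcal E$ with tail $\sigma$ for $\mathcal L$, and with head $\sigma$ for $\m{M}$. An edge of a given type is determined by its label and its tail, and also by its label and its head. Hence no label is repeated in (\ref{eq:block}).

At the tail of an entry, at the head of an exit, and at both ends of a visit, the labels lie outside the set $U$ of $\sigma$. The sum in (\ref{eq:block}) is then at most $A_{N\setminus U}\preceq G_\sigma^{-1}$, and the block has norm at most one. At the head of an entry and at the tail of an exit, all the labels are safe for one and the same triple with threshold $R_h$. By Lemma \ref{lm:barrier}(i) and (\ref{eq:dominate}), the block then has norm at most $R_h$. Therefore
\begin{equation}\label{eq:step}\tag{A.7}
\|\mathcal T_{\mathcal E}\|\le1\ \text{ for visits},\qquad\|\mathcal T_{\mathcal E}\|\le\sqrt{5\theta}\;2^h\ \text{ for entries and exits}.
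\end{equation}

\noindent\fbox{Part V: Summation.}\ The \textit{signature} of a path is its sequence of types and levels. At $t=1$, the complete paths with a given signature contribute $G_\emptyset^{1/2}\,\Gamma\,G_\emptyset^{1/2}$ to (\ref{eq:paths}). Here $\Gamma$ is the block of $\mathcal T_{\mathcal E_1}\cdots\mathcal T_{\mathcal E_L}$ between the initial and the final state. If the total level is $p$, then (\ref{eq:step}) gives $\|\Gamma\|\le(5\theta)^k2^p$. By (\ref{eq:levels}), only signatures with $p\le8k/3$ occur, and for these $2^p\le4^{8k/3}2^{-p}$.

Writing each visit twice turns a sequence of types into a string of length $2k$ over three symbols. So there are at most $9^k$ sequences of types. For each of them, the sum of $2^{-p}$ over all assignments of levels is at most $2^{2k}$. Together with (\ref{eq:energy}), this gives
$$
\Bigl|\sum_{U\ \mathrm{colorful}}\Delta(U)\prod_{i\in U}c_i\Bigr|\le\bigl(9\cdot4\cdot4^{8/3}\cdot5\theta\bigr)^kv(N)
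$$
for every coloring.

Finally, color the variables independently and uniformly. Each set of size $k$ is colorful with the same probability $k!/k^k\ge e^{-k}$. Taking expectations bounds the sum over all sets of size $k$ by $(360\,e\,4^{8/3}/\lambda)^kv(N)$, and $360\,e\,4^{8/3}<C_0$. \hfill$\blacksquare$

\subsection*{SA-3. Proofs of Theorem \ref{thm:analytic} and Corollary \ref{cor:diminish}}

Let $f_T$ be the multilinear extension of the subgame on $T$. Suppose that $|1-q_i|\le\delta$ for all $i$. Then (\ref{eq:taylor}) and Theorem \ref{thm:main}, with $c_i=(1-q_i)/\delta$, give
$$
|f_T(q)|\le v(T)\sum_{k\ge0}2^{-k}\le2v(N).
$$
Let the random set $T$ contain each $i$ independently with probability $r_i$. Then $f(r_1q_1,\dots,r_nq_n)=\E f_T(q)$. This identity holds for $q\in[0,1]^n$ by two-stage sampling, and it holds for complex $q$ because both sides are polynomials. The first claim follows.

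Now let $\eta=rq$ with $0\le r\le1$ and $|1-q|\le\delta/2$. Choose $c_i$ of modulus one with $c_i\psi_i(\eta)=|\psi_i(\eta)|$. The polynomial
$$
s\mapsto f\bigl(r(q+sc_1),\dots,r(q+sc_n)\bigr)
$$
is bounded by $2v(N)$ for $|s|\le\delta/2$. Its derivative at zero is $r\|\psi(\eta)\|_1$, which is at most $4v(N)/\delta$ by Cauchy's inequality. Since $|q|\le5/4$, the second claim follows.

For the corollary, apply Theorem \ref{thm:main} with all $c_i=1$ to each subgame of size $t$, and average. The average of the sums inside the absolute value is $\binom tk(-\nabla)^k\bar v(t)$. \hfill$\blacksquare$

\subsection*{SA-4. Proof of Theorem \ref{thm:limits}}

\noindent\fbox{Part I:}\ Take $\Sigma=I-(1-\lambda)\mathbf1\mathbf1'/n$ and $u=\sqrt{\lambda/n}\,\mathbf1$. Then (\ref{eq:class}) holds, and $v(T)=F(|T|/n)$ with
$$
F(q)=\frac{\lambda q}{1-(1-\lambda)q}.
$$
This function is increasing and strictly convex, with $F(1)=1$ and $F(1/2)\le\lambda$. As $n\to\infty$,
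$$
\Bigl|\sum_{|U|=k}\Delta(U)\Bigr|=\binom nk|\nabla^k\bar v(n)|\ \longrightarrow\ \frac{F^{(k)}(1)}{k!}=\frac{(1-\lambda)^{k-1}}{\lambda^k}.
$$

\noindent\fbox{Part II:}\ Let $e_0,\dots,e_p$ be the standard basis of $\mathbb R^{p+1}$. For $1\le j\le p$, let $Q_j$ be the orthogonal projection onto the line through $e_j-e_{j-1}$. For $J\subseteq\{1,\dots,p\}$, the sum $Q_J=\sum_{j\in J}Q_j$ is half the Laplacian of a subgraph of a path. If $J$ misses an edge, the two ends are disconnected, and $e_0'\exp(-tQ_J)e_p=0$. If $J$ has every edge, this entry is nonnegative and tends to $1/(p+1)$ as $t\to\infty$. It is then at least $1/(2p+2)$ for all $t$ beyond some $t_p$.

Choose a positive integer $r\ge t_p$, and take $n=rp$ players $i=(l,j)$ with $1\le l\le r$ and $1\le j\le p$. On $(\mathbb R^{p+1})^{\otimes r}$, let $P_i$ act as $Q_j$ on factor $l$ and as the identity on the other factors. Write $P_i=W_iW_i'$, where $W_i$ has orthonormal columns, and let $W$ collect all these columns. Put
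$$
z^\pm=(e_0^{\otimes r}\pm e_p^{\otimes r})/\sqrt2,\qquad\Sigma=\tfrac12(I+W'W),\qquad u^\pm=W'z^\pm/\sqrt2 .
$$
Player $i$ owns the regressors indexed by the columns of $W_i$. The covariance conditions hold. As in (\ref{eq:resolvent}), $v^\pm(T)=1-(z^\pm)'(I+A_T)^{-1}z^\pm\in[0,1]$, where $A_T=\sum_{i\in T}P_i$. With $T_l=\{j:(l,j)\in T\}$,
$$
v^-(T)-v^+(T)=2\int_0^\infty e^{-t}\prod_{l=1}^re_0'\exp(-tQ_{T_l})e_p\;dt .
$$
This vanishes unless $T=N$. At $T=N$, its value $d_n$ satisfies
$$
1\ge d_n\ge2e^{-t_p}(2p+2)^{-r}\ge\exp\Bigl(-n\,\frac{1+\log(2p+2)}p\Bigr).
$$
Letting $p\to\infty$ gives $d_n=e^{-o(n)}$.

On the diagonal, the two multilinear extensions differ by $d_n\eta^n$. This is unbounded for every $\eta>1$, which contradicts any version of Theorem \ref{thm:analytic}, and hence of Theorem \ref{thm:main}. The two Shapley values differ by $d_n$ in $\|\cdot\|_1$, while orderings truncated at $\lceil n/2\rceil$ see the same game. This contradicts any version of Theorem \ref{thm:truncate} at $\varepsilon=e^{-c\ell}$. \hfill$\blacksquare$

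\subsection*{SA-5. An Interpolation Lemma}

The following is the standard interpolation by a Blaschke product, with the bounds that we need.

\begin{lemma}\label{lm:interp}
Let $b,s_0>0$, $k\ge1$, and $Z=\sinh\frac{\pi(s_0+b)}{2b}$. There are nodes $s_1,\dots,s_k\in(s_0,s_0+b]$ and continuous real functions $L_1,\dots,L_k$ on $[0,s_0]$, with $\sum_j|L_j|\le22^k$, that have the following property. Let $F$ be analytic on
$$
\mathscr S_b=\{s:\operatorname{Re}s>-b,\ |\operatorname{Im}s|<b\},
$$
with values in $\mathbb C^d$ and with $\|F\|_1\le M_0$. Then
$$
\Bigl\|F(s)-\sum_{j=1}^kL_j(s)F(s_j)\Bigr\|_1\le M_0e^{-k/Z}\qquad\text{for }0\le s\le s_0 .
$$
\end{lemma}

\noindent\textit{Proof}: The map $x=\sinh\frac{\pi(s+b)}{2b}$ sends $\mathscr S_b$ conformally onto the right half-plane, and it sends $[0,s_0]$ into $[1,Z]$. Write $\tilde F(x)=F(s)$. Let $s_j$ correspond to $x_j=Z(1+j/k)$. Then $s_j\le s_0+b$, because $\sinh(y+\log2)\ge2\sinh y$. Put
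$$
\mathcal B(y)=\prod_{j=1}^k\frac{x_j-y}{x_j+y},\qquad L_j(s)=\frac{2x\,\mathcal B(x)}{(x^2-x_j^2)\,\dot{\mathcal B}(x_j)},
$$
where a dot denotes the derivative.

In the right half-plane, the residues of the function
$$
y\mapsto\tilde F(y)\,\frac{\mathcal B(x)}{\mathcal B(y)}\,\frac{2x}{y^2-x^2}
$$
sum to $F(s)-\sum_jL_j(s)F(s_j)$. This function is $O(|y|^{-2})$ at infinity, and $|\mathcal B|=1$ on the imaginary axis. Integrating along vertical lines that approach that axis bounds the sum of the residues by
$$
M_0\,\mathcal B(x)\,\frac1{2\pi}\int_{-\infty}^\infty\frac{2x\,dt}{t^2+x^2}=M_0\,\mathcal B(x)\le M_0\exp\Bigl(-2\sum_j\frac x{x_j}\Bigr)\le M_0e^{-k/Z}.
$$
Next, $\mathcal B(x)\le(x_j-x)/(x_j+x)$ for each $j$. Hence
$$
|L_j(s)|\le\frac{4xx_j}{(x+x_j)^2}\prod_{l\ne j}\frac{x_l+x_j}{|x_l-x_j|}\le\frac{(4k)^{k-1}}{(j-1)!\,(k-j)!}.
$$
The sum over $j$ is $(8k)^{k-1}/(k-1)!\le(8e)^k\le22^k$. \hfill$\blacksquare$

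\subsection*{SA-6. Proofs of Theorem \ref{thm:truncate} and Corollary \ref{cor:few}}

Let $\delta=\lambda/(2C_0)$ and $b=\delta/6$. Every $s\in\mathscr S_b$ is a nonnegative real number plus some $y$ with $|y|\le\sqrt2\,b$. Since $|e^{-y}-1|\le2|y|\le\delta/2$, we have $e^{-s}\in\mathscr D_{\delta/2}$. By Theorem \ref{thm:analytic}, the function $F(s)=e^{-s}\psi(e^{-s})$ satisfies $\|F\|_1\le M_0:=5v(N)/\delta$ on $\mathscr S_b$.

Apply Lemma \ref{lm:interp} with $s_0=\log(2K)$ and $k=\lfloor Z\log(1/\varepsilon)\rfloor+1$. Put $a=Z\log22$ and $\eta_j=e^{-s_j}$. For $1/(2K)\le\eta\le1$,
$$
\Bigl\|\psi(\eta)-\sum_j\frac{\eta_j}\eta L_j(-\log\eta)\,\psi(\eta_j)\Bigr\|_1\le2KM_0\,\varepsilon .
$$
Define a signed measure $\tilde\nu$ as the restriction of $\nu$ to $[0,1/(2K))$ plus, for each $j$, an atom at $\eta_j$ of mass
$$
\int_{[1/(2K),\,1]}\frac{\eta_j}\eta L_j(-\log\eta)\,d\nu(\eta).
$$
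This measure is supported in $[0,1/(2K)]$. Its total variation is at most $1+22^k\le23\varepsilon^{-a}$, and $\|\psi^\nu-\int\psi\,d\tilde\nu\|_1\le2KM_0\varepsilon$.

Let $\bar\phi_i(t)$ be the average of $v(T\cup i)-v(T)$ over the sets $T\subseteq N\setminus i$ of size $t$. Let $p_t(\eta)=\binom{n-1}t\eta^t(1-\eta)^{n-1-t}$, so that $\psi_i(\eta)=\sum_tp_t(\eta)\bar\phi_i(t)$. Define
$$
g_t=\int p_t(\eta)\,d\tilde\nu(\eta)\quad\text{for }t<\ell,\qquad g_t=0\quad\text{for }t\ge\ell .
$$
Then $\|g\|_1\le23\varepsilon^{-a}$. Since $|\Xi_i^\tau|$ is uniform on $\{0,\dots,n-1\}$, we have $\E[n\,g_{|\Xi_i^\tau|}\phi_i^\tau]=\sum_tg_t\bar\phi_i(t)$.

It remains to bound the discarded terms with $t\ge\ell$. For $\eta\le1/(2K)$, the binomial mean is at most $\ell/2$, so Chernoff's inequality gives $\sum_{t\ge\ell}p_t(\eta)\le e^{-\ell/6}$. Also $0\le\bar\phi_i(t)\le v(N)$. Summed over $i$, the discarded terms are therefore at most $23\varepsilon^{-a}K\ell e^{-\ell/6}v(N)$. With $c=1/(12(a+1))$, we have $e^{-\ell/12}\le\varepsilon^{a+1}$. Since $\ell e^{-\ell/12}$ is bounded, the theorem follows.

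For the corollary, let $\varphi$ map the unit disc conformally onto $\mathscr S_b$, with $\varphi(0)=0$. Let $y=\varphi^{-1}(-\log\eta)$. By Cauchy's inequality, the first $k$ terms of the Taylor series of $F\circ\varphi$ approximate $\eta\psi(\eta)=F(\varphi(y))$ within $M_0|y|^k/(1-|y|)$. These terms depend only on the derivatives of $\psi$ at $1$ of order below $k$. By (\ref{eq:taylor}), those derivatives involve only the $\Delta(U)$ with $|U|\le k$. Since $|y|<1$ depends only on $\lambda$ and $\eta$, it suffices to take $k=O(\log(1/\varepsilon))$. \hfill$\blacksquare$

\subsection*{SA-7. Proof of Theorem \ref{thm:estimate}}

We have $\ell\ge n/(3K)$. Take $a$ and $c$ from Theorem \ref{thm:truncate} with $3K$ in place of $K$, and put $\alpha=1/(3(a+1))$. For large $m$, the choice $\varepsilon=m^{-\alpha}$ exceeds $e^{-c\ell}$. Let $\xi=C_1\sqrt{(\log m)/m}$, where $C_1$ is a sufficiently large constant that depends on $K$.

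For a fixed $T$ with $|T|\le\ell$, the variable $s^2(T)$ is distributed as $(1-v(T))\chi_d^2/d$ with $d=m-|T|\ge m/2$. For $\xi<1$, it is therefore within $\xi$ of $1-v(T)$, except with probability $2e^{-m\xi^2/16}$. The orderings are independent of the data and involve at most $M(\ell+1)$ sets, a number polynomial in $m$. With probability at least $1-1/(2m)$, all the values $s^2(T)$ in (\ref{eq:estimator}) thus have error at most $\xi$.

The variables $n\,g_{|\Xi_i^\tau|}\phi_i^\tau$ and $n\,|g_{|\Xi_i^\tau|}|$ are bounded by $n\|g\|_1$, and the second has mean $\|g\|_1$. Apply Hoeffding's inequality with $M=n^2m$. With probability at least $1-1/(2m)$, the averages of both variables over the orderings are within $\xi\|g\|_1$ of their means, for every $i$.

On these two events, for large $m$,
$$
\max_i|\hat\psi_i^\nu-\psi_i^\nu|\le O(\varepsilon)+\xi\|g\|_1+2\xi(1+\xi)\|g\|_1=O\bigl(\varepsilon+\varepsilon\,m^{1/3}\xi\bigr)=O(m^{-\alpha}).
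$$
When $\nu$ is the point mass at $1$, we have $\psi_i^\nu=v(N)-v(N\setminus i)=\beta_i^2/(\Sigma^{-1})_{ii}$. This is zero if $\beta_i=0$, and it is always at least $\lambda\beta_i^2$. The statement on selection follows. \hfill$\blacksquare$

\subsection*{SA-8. Proof of Theorem \ref{thm:learning}}

\noindent\fbox{Part I:}\ For a game in $\mathscr G(\lambda)$, define
$$
H(T)=\sum_{j\notin T}\bigl(u_j-\Sigma_{jT}\Sigma_{TT}^{-1}u_T\bigr)^2 ,
$$
and define $\Delta_H$ from $H$ as $\Delta$ was defined from $v$. We show that, for $k\ge1$,
\begin{equation}\label{eq:holdout}\tag{A.8}
\Bigl|\sum_{|U|=k}\Delta_H(U)\Bigr|\le3k^2\Bigl(\frac{C_0}\lambda\Bigr)^kv(N).
\end{equation}
Use the notation of SA-2, with $U=N\setminus T$. The residual of $j\in U$ equals $\theta^{-1/2}w_j'G_Uz$. Hence
$$
H(N\setminus U)=\theta^{-1}z'G_UA_UG_Uz=\theta^{-1}z'\dot G_U(1)z,\qquad\Delta_H(U)=\theta^{-1}z'\dot D_U(1)z .
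$$
Differentiate (\ref{eq:paths}) at $t=1$, and group the paths by signature. Differentiating $t^L$ multiplies the original contribution by $L\le2k$. Differentiating the resolvent at one of the at most $2k$ interior positions inserts a block diagonal operator into the product $\mathcal T_{\mathcal E_1}\cdots\mathcal T_{\mathcal E_L}$. Its blocks are $G_U^{1/2}A_UG_U^{1/2}$, of norm at most $\theta k$. The two end resolvents do not depend on $t$. The bound for each signature is therefore multiplied by at most $\theta^{-1}(2k+2\theta k^2)\le3k^2$. The rest of Part V of SA-2 is unchanged, which proves (\ref{eq:holdout}).

\noindent\fbox{Part II:}\ Draw $n=t+1$ observations with kernel matrix $\mathbf K$. Take $\Sigma=(\mathbf K+\zeta I)/(1+\zeta)$ and $u=(y_1,\dots,y_n)'$. The resulting game is in $\mathscr G(\lambda)$, and $\E v(N)\le n/\lambda$. The residual in $H(T)$ equals $y_j-\mathbf K_{jT}(\mathbf K_{TT}+\zeta I)^{-1}y_T$, which is the error at $j$ of the kernel ridge fit on $T$. Hence $\E H(N\setminus V)=|V|\,\rho(n-|V|)$, read as zero when $V$ is empty. For $|U|=k+1$, this gives
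$$
\E\Delta_H(U)=\sum_{j=1}^{k+1}(-1)^{k+1-j}\binom{k+1}j\,j\,\rho(n-j)=(k+1)(-\nabla)^k\rho(t).
$$
Since $(k+1)\binom n{k+1}=n\binom tk$, the first claim follows from (\ref{eq:holdout}) at order $k+1$.

\noindent\fbox{Part III:}\ The case $k=0$ shows that $\rho$ is bounded, so $\Lambda$ is entire. Let $r>0$ and $q\in[0,1]$. Keeping each point of a Poisson sample with probability $q$ gives
$$
\Lambda(rq)=\sum_{t\ge0}e^{-r}\frac{r^t}{t!}\sum_{k=0}^t\binom tk(1-q)^k(-\nabla)^k\rho(t).
$$
Both sides are entire in $q$, so the identity holds for complex $q$. If $|1-q|\le\delta$, the first claim bounds the inner sum by $3C_0\lambda^{-2}\sum_{k\ge0}(k+1)^22^{-k}$. Every point of the sector has the form $rq$ with such a $q$. Thus $\Lambda$ is bounded there.

For two curves $\Lambda_1$ and $\Lambda_2$, apply Lemma \ref{lm:interp} to $F(s)=(\Lambda_1-\Lambda_2)(Kre^{-s})$, with $b=\delta$ and $s_0=\log K$. The nodes correspond to points of $[r/2,r]$. On $[r,Kr]$, the difference of the curves is therefore at most $22^k\varepsilon+O(e^{-k/Z})$. The choice $k=\lfloor\log(1/\varepsilon)/(2\log22)\rfloor+1$ gives the last claim, with $\alpha=1/(2Z\log22)$. \hfill$\blacksquare$

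\end{document}
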